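\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Recovery limit of arbitrary convex penalties\\ for concatenations of random orthogonal matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $T$ vectors in $\R^M$ from $m\le M$ linear measurements of $O_1x_1+\dots+O_Tx_T$, where the $O_t$ are independent Haar orthogonal matrices, by minimization of a prescribed penalty $f_1(x_1)+\dots+f_T(x_T)$. For the $l_1$-norm and $m=M$, Kabashima, Vehkaper\"a and Chatterjee predicted the recovery limit by the replica method. We determine the limit rigorously for all finite convex penalties, all signals and all $m$. It is given by a minimization over one scalar and locates the transition to within $\Oh(\sqrt{M\log M})$ measurements. The error probabilities are exponentially small, and recovery is stable under noise. The proof rests on a sharp criterion for randomly rotated convex sets, not necessarily cones, to have a common point. For the $l_1$-norm the result confirms the replica equations for $T\ge3$ and shows that every non-uniform density profile improves on the Gaussian limit. It also disproves the replica prediction for $T=2$ whenever the two densities differ.
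\end{abstract}

\section{Introduction}

Many tasks in signal processing require finding a structured vector $x^0\in\R^N$ from an underdetermined system $y=Dx^0$. A standard method minimizes a convex penalty over the solutions of the system, for example the $l_1$-norm for sparse vectors or the nuclear norm for matrices of low rank. When $D$ has independent Gaussian entries, the method passes abruptly from failure to success as the number of equations grows. The location of this transition is known for the $l_1$-norm \cite{Donoho,DT} and for every convex penalty \cite{ALMT}.

Dictionaries used in practice are often unions of orthonormal bases. Kabashima, Vehkaper\"a and Chatterjee \cite{KVC} modeled them by concatenating $T$ independent Haar orthogonal matrices; see also \cite{ITW} for $T=2$. With the non-rigorous replica method they obtained equations for the $l_1$-recovery limit in terms of the densities of non-zero entries in the $T$ blocks. The equations give the Gaussian limit for equal densities. Their numerical solution gives a better limit when the signal lies in a single block.

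The closest rigorous results known to us are the following. Chen et al.\ \cite{Chen} proved the Gaussian $l_1$ limit for a class of matrices that includes these concatenations. Their supports are uniformly random, which is the case of equal densities. Amelunxen, Lotz, McCoy and Tropp \cite{ALMT} and McCoy and Tropp \cite{MT1,MT2} treated general penalties and Haar rotations, but for a different program, which is told the true value of the penalty on each block. That program is governed by an intersection of random cones. Prescribed penalties were analyzed in \cite{FM,SCL} for models with a Gaussian sensing matrix. With Haar rotations and a prescribed penalty, one has to intersect convex sets that are not cones. The conic kinematic formula does not apply to them. Neither does the Euclidean kinematic formula studied in \cite{LT}, which also averages over translations.

The aim of this paper is to solve this intersection problem, and with it the recovery problem for every convex penalty. We attach to each block a function $\varphi_t(r)\in[0,1]$, the normalized mean width of its subdifferential inside the ball of radius $r$. We prove that the critical number of measurements, for blocks of dimension $M$, is
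\[
M\,\inf_r\sum_{t=1}^T\bigl(1-\varphi_t(r)^2\bigr).
\]
The theorem holds at finite $M$, with constants that depend only on $T$. It assumes no separability, smoothness or strong convexity of the penalty, and no random model for the signal. The problem of \cite{KVC} is a special case. There we prove the predicted equations for $T\ge3$, correct those for $T=2$, and extend the advantage over Gaussian matrices to every non-uniform profile.

Section 2 describes the model. Section 3 introduces a comparison inequality for random orthogonal matrices and derives from it the intersection criterion and the main result, Theorem~\ref{thm:main}. Section 4 evaluates the limit in examples and compares it with the replica prediction. Section 5 is a summary, and the appendix proves the comparison inequality.

\section{Problem setting}

Let $N=TM$. Let $O_1,\dots,O_T$ be independent and Haar distributed on the $M\times M$ orthogonal matrices, and put $D=[O_1\ \cdots\ O_T]$. Fix a signal $x^0=(x_1^0,\dots,x_T^0)$ with $x_t^0\in\R^M$, and an $m\times M$ matrix $A$ with orthonormal rows. We observe $y=ADx^0$. Given convex functions $f_t:\R^M\to\R$, we solve
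\begin{equation}\label{prog}
\min_x\ f(x)=\sum_{t=1}^Tf_t(x_t)\qquad\text{subject to}\quad ADx=y .
\end{equation}
Recovery succeeds if $x^0$ is the unique solution. Only the row space of $A$ matters for this, so orthonormality of the rows is just a normalization. We exclude the degenerate case in which $x^0$ minimizes $f$ on all of $\R^N$. The model of \cite{KVC} has $A=I$ and $f_t=\|\cdot\|_1$.

We write $|\cdot|$ for the Euclidean norm, $B$ and $\Sp$ for the closed unit ball and the unit sphere of $\R^M$, and $\sigma$ for the uniform probability measure on $\Sp$. The volume of the unit ball of $\R^n$ is $v_n$; it satisfies $1/2\le v_{n-1}/v_n\le n/2$. The letters $c,C$ denote positive constants that depend only on $T$ and may change from line to line. The symbol $\Oh(\delta)$ denotes a number or vector of norm at most $C\delta$. We use concentration on the sphere \cite{Ledoux}: for every $1$-Lipschitz $\psi:\Sp\to\R$,
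\begin{equation}\label{conc}
\sigma\Bigl(\bigl|\psi-{\textstyle\int}\psi\,d\sigma\bigr|>\eps\Bigr)\le Ce^{-cM\eps^2}.
\end{equation}

\section{Geometric approach}

\subsection{Geometric formulation}

Let $L$ be the row space of $A$ and let $K_t=\partial f_t(x_t^0)$ be the subdifferential. The optimality condition for (\ref{prog}) says that $x^0$ is a solution if and only if
\begin{equation}\label{cert}
L\cap O_1K_1\cap\dots\cap O_TK_T\ne\emptyset .
\end{equation}
For a non-empty closed convex set $K\subset\R^M$ and $r>0$ with $K\cap rB\neq\emptyset$, define
\begin{equation}\label{phi}
\varphi(K,r)=\frac1r\int_{\Sp}\ \max_{x\in K\cap rB}u\cdot x\ d\sigma(u)\ \in[0,1].
\end{equation}
For such sets $K_1,\dots,K_T$ with $d=\max_t\dist(0,K_t)>0$, define
\begin{equation}\label{kappa}
\kappa=\inf_{r\ge d}\ \sum_{t=1}^T\bigl(1-\varphi(K_t,r)^2\bigr).
\end{equation}
Each summand acts as a relative codimension at radius $r$. The radius is the same for all blocks because rotations preserve the norm of a common point. Scaling all the sets by the same factor does not change $\kappa$.

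\subsection{Comparison inequality for random orthogonal matrices}

The following inequality takes the place that Gordon's theorem \cite{Gordon} has for Gaussian matrices. It concerns a point $w$ that nearly minimizes $\sum_t\dist(w,O_tK_t)^2$. In each block, this point and the normal vector at its projection lie in a plane. The claim is that the plane has a basis $(g_t,e_t)$ in which $g_t$ behaves like a uniform random direction, while the vectors $O_te_t$ behave like independent uniform directions.

\begin{proposition}\label{prop:comp}
Let $T\ge2$, $M\ge C$ and $0<\mu\le1/M$. Let $K_1,\dots,K_T\subset B$ be non-empty compact convex sets, and let $\cA_t\subset\Sp$ and $\cE\subset\Sp^T$ be open. Outside an event of probability at most
\begin{equation}\label{compbound}
\mu^{-C}\Bigl(\sum_t\sigma(\cA_t)+\sigma^{\otimes T}(\cE)\Bigr),
\end{equation}
there exist $w\in2B$, points $x_t\in K_t$, vectors $n_t\in3B$, orthonormal pairs $(g_t,e_t)$ and numbers $a_t,b_t,a_t',b_t'\in[0,5]$ such that, for all $t$,
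\begin{align}
&n_t\cdot(x-x_t)\le0\quad\text{for every }x\in K_t,\label{P1}\\
&O_t(x_t+n_t)=w+\Oh(\mu),\qquad \textstyle\sum_sO_sn_s=\Oh(\mu),\label{P2}\\
&x_t+n_t=a_tg_t+b_te_t+\Oh(\mu),\qquad n_t=a_t'g_t-b_t'e_t+\Oh(\mu),\label{P3}\\
&g_t\notin\cA_t,\qquad (O_1e_1,\dots,O_Te_T)\notin\cE.\label{P4}
\end{align}
\end{proposition}

The proof is a Kac--Rice computation and is given in the appendix. The splitting (\ref{P3}) is a geometric counterpart of the divergence-free decomposition used in orthogonal approximate message passing \cite{MaPing}.

We always take for $\cE$ the set $\cE_\eps$ of $T$-tuples whose Gram matrix differs from the identity by more than $\eps$ in operator norm. By (\ref{conc}), $\sigma^{\otimes T}(\cE_\eps)\le Ce^{-cM\eps^2}$.

\subsection{Intersection of randomly rotated convex sets}

\begin{theorem}\label{thm:kin}
Let $T\ge2$, and let $K_1,\dots,K_T\subset\R^M$ be non-empty closed convex sets, possibly unbounded or of lower dimension, with $d>0$.
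\begin{enumerate}
\item[(i)] If $\Delta=\kappa-1>0$, then $\PP(\bigcap_tO_tK_t\ne\emptyset)\le CM^Ce^{-cM\Delta^2}$.
\item[(ii)] Suppose that $\sum_t(1-\varphi(K_t,r)^2)\le1-\Delta$ for some $r\ge d$ and $\Delta>0$. Then, with probability at least $1-CM^Ce^{-cM\Delta^2}$,
\[
\bigcap_tO_t\bigl((K_t\cap rB)+z_t\bigr)\ne\emptyset
\quad\text{for all }z=(z_1,\dots,z_T)\text{ with }|z|\le c\Delta^2r .
\]
\end{enumerate}
\end{theorem}

In the proof we assume that $M$ is large and $\Delta\ge M^{-1/2}$, since otherwise the bounds are trivial. We put $\eps=\Delta/(8T)\le1/8$.

\subsubsection{Empty intersection}

We prove (i). The first step is a reduction to bounded sets. Scale so that $d=1$, and choose $p_t\in K_t\cap B$. Suppose that $w_0$ is a common point, so that $|w_0|\ge1$. Put
\[
\lambda=\min(1,M^2/|w_0|),\qquad w^*=\lambda w_0,\qquad x_t^*=\lambda O_t^\top w_0+(1-\lambda)p_t\in K_t .
\]
Then $1\le|w^*|\le M^2$ and $|O_tx_t^*-w^*|\le M^{-2}|w^*|$. After a further scaling by one of $\Oh(\log M)$ powers of two, we have $1/4\le|w^*|\le1/2$. Now all $x_t^*$ lie in $B$, and $|x_1^*|\ge1/8$. Hence $x_1^*$ lies in one of the $2M$ half-spaces on which a given coordinate, taken with a given sign, is at least $1/(8\sqrt M)$.

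By a union bound we may fix the scale and the half-space $H$. Put $K_1'=K_1\cap B\cap H$ and $K_t'=K_t\cap B$ for $t>1$; we may assume that these sets are non-empty. It suffices to bound the probability that
\begin{equation}\label{near}
|O_tx_t^*-w^*|\le M^{-2}\quad(t=1,\dots,T)\qquad\text{for some }w^*\in B,\ x_t^*\in K_t'.
\end{equation}

Let $\cA_t$ be the set of $u\in\Sp$ such that
\[
\max_{x\in K_t\cap rB}u\cdot x>r\bigl(\varphi(K_t,r)+\eps\bigr)
\]
for some $r\in\{M^{-2},2M^{-2},\dots,1\}$ with $K_t\cap rB\ne\emptyset$. By (\ref{conc}), $\sigma(\cA_t)\le CM^2e^{-cM\eps^2}$. Apply Proposition~\ref{prop:comp} to the sets $K_t'$ with $\mu=M^{-4}$. Its conclusion fails with probability at most $CM^Ce^{-cM\Delta^2}$. We show that the conclusion is incompatible with (\ref{near}).

If both hold, then (\ref{P1}) and (\ref{P2}) give
\[
0\ge\sum_tn_t\cdot(x_t^*-x_t)=\sum_t|n_t|^2+\Oh\Bigl(M^{-2}\sum_t|n_t|+M^{-4}\Bigr),
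\]
so $n_t=\Oh(M^{-2})$. Let $r$ be the smallest grid value with $r\ge\max_t|x_t|$. It is admissible in (\ref{kappa}), and $r\ge1/(8\sqrt M)$ because $x_1\in H$. By (\ref{P2}), the norms $|w|$ and $|x_t|$ all equal $r+\Oh(M^{-2})$. From (\ref{P2})--(\ref{P4}) we obtain
\begin{align*}
a_t^2+b_t^2&=r^2+\Oh(M^{-2}),\\
0\le a_t&=g_t\cdot x_t+\Oh(M^{-2})\le r\bigl(\varphi(K_t,r)+\eps\bigr)+\Oh(M^{-2}),\\
\sum_tb_t^2&=\sum_t(O_te_t\cdot w)^2+\Oh(M^{-2})\le(1+\eps)r^2+\Oh(M^{-2}).
\end{align*}
Sum the first line over $t$, insert the other two and divide by $r^2$. This yields
\[
\kappa\le\sum_t\bigl(1-\varphi(K_t,r)^2\bigr)\le1+(3T+1)\eps+\Oh(M^{-1})<1+\Delta ,
\]
a contradiction. Part (i) follows.

\subsubsection{Approximate intersection}

For (ii), scale so that $r=1$ and replace $K_t$ by $K_t\cap B$. We first prove the following. If $K_t\subset B$ are any non-empty compact convex sets with $\sum_t(1-\varphi(K_t,1)^2)\le1-\Delta$, and $0<\mu\le1/M$, then
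\begin{equation}\label{approx}
\PP\Bigl(\min_w\max_t\dist(w,O_tK_t)>C\mu/\Delta\Bigr)\le\mu^{-C}e^{-cM\Delta^2}.
\end{equation}

Since $\varphi(K_t,1)\ge\Delta>\eps$, we can define $\theta_t\in[0,\pi/2]$ by $\cos\theta_t=\varphi(K_t,1)-\eps$. Then
\begin{equation}\label{budget}
\sum_t(\sin^2\theta_t+\eps)\le1-\Delta+3T\eps\le1-\eps .
\end{equation}
Apply Proposition~\ref{prop:comp} with $\cA_t=\{u:\max_{x\in K_t}u\cdot x<\cos\theta_t\}$. By (\ref{conc}), the exceptional probability is bounded as in (\ref{approx}).

As $g_t\notin\cA_t$, there is $x_t'\in K_t$ with $g_t\cdot x_t'\ge\cos\theta_t$. As $|x_t'|\le1$, we also have $e_t\cdot x_t'\le\sin\theta_t$. The Gram matrix of the vectors $O_te_t$ is at least $(1-\eps)I$. By (\ref{budget}) there is therefore a $w'\in B$ with
\[
O_te_t\cdot w'=(\sin^2\theta_t+\eps)^{1/2}\ge\sin\theta_t+\eps/2\qquad\text{for all }t.
\]
This forces $O_tg_t\cdot w'\le(\cos^2\theta_t-\eps)^{1/2}\le\cos\theta_t-\eps/2$. The signs in (\ref{P3}) now give
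\[
n_t\cdot(x_t'-O_t^\top w')\ge\frac\eps2(a_t'+b_t')-C\mu\ge\frac\eps2|n_t|-C\mu .
\]
On the other hand, (\ref{P1}) implies $n_t\cdot x_t'\le n_t\cdot(x_t+n_t)$. Hence, by (\ref{P2}),
\[
\sum_tn_t\cdot(x_t'-O_t^\top w')\le\Bigl(\sum_tO_tn_t\Bigr)\cdot(w-w')+C\mu\le C\mu .
\]
Thus $|n_t|\le C\mu/\Delta$. Since $|w-O_tx_t|\le|n_t|+C\mu$, this proves (\ref{approx}).

\subsubsection{Exact intersection}

The accuracy $\mu$ in (\ref{approx}) may be exponentially small, and this lets us remove the error. For fixed rotations, consider the closed convex set
\[
Z=\bigl\{(O_t^\top w-x_t)_{t=1}^T:\ w\in\R^M,\ x_t\in K_t\bigr\}\subset\R^N .
\]
It consists of those $z$ for which the sets $O_t(K_t+z_t)$ intersect.

Let $\eta=\Delta/(8T)$, and let $z$ be uniform in the ball of radius $\eta$ of $\R^N$, independently of the rotations. The sets $(K_t+z_t)/(1+\eta)$ lie in $B$, and their values of $\varphi(\cdot,1)$ are $\varphi(K_t,1)/(1+\eta)$. So (\ref{approx}) applies to them with $\Delta/2$ in place of $\Delta$. With $\delta=C\mu/\Delta$, it gives
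\[
\PP(\dist(z,Z)>\delta)\le\mu^{-C}e^{-cM\Delta^2}.
\]

The $\delta$-neighborhood of $Z$ is contained in $Z+[-\delta,\delta]^N$, which is obtained from $Z$ by adding $N$ segments in turn. Adding a segment of length $2\delta$ to a convex set lengthens each parallel line section by at most $2\delta$. It therefore increases the probability of containing $z$ by at most $2\delta v_{N-1}/(\eta v_N)\le N\delta/\eta$. Consequently
\[
\PP(0<\dist(z,Z)\le\delta)\le N^2\delta/\eta\le CM^3\mu .
\]
Choosing $\mu=M^{-1}e^{-c_1M\Delta^2}$, with $c_1=c_1(T)$ small enough, we obtain
\begin{equation}\label{outZ}
\PP(z\notin Z)\le CM^Ce^{-c_1M\Delta^2}.
\end{equation}

Let $0<\gamma\le1/4$, and suppose that $Z$ does not contain the ball of radius $\gamma\eta$ about the origin. Then $Z$ misses a half-space $\{z:z\cdot v\ge\gamma\eta\}$ with $|v|=1$. Inside the ball of radius $\eta$, this half-space contains a cylinder of height $\gamma\eta$ and radius $\eta(1-4\gamma^2)^{1/2}$. Given such rotations, the probability of $z\notin Z$ is thus at least $(\gamma/2)e^{-4\gamma^2N}$. Take $\gamma=c_2\Delta$, where $c_2\le1/4$ and $4Tc_2^2\le c_1/2$. By (\ref{outZ}), such rotations have probability at most $CM^Ce^{-c_1M\Delta^2/2}$. Since $\gamma\eta=c\Delta^2$, Theorem~\ref{thm:kin} is proved. \qed

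\subsection{Critical condition for recovery}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
In the setting of Section 2, with $T\ge1$, let $\kappa$ be given by (\ref{kappa}) for $K_t=\partial f_t(x_t^0)$, and put $\Delta=|m/M-\kappa|$. The following holds with probability at least $1-CM^Ce^{-cM\Delta^2}$.
\begin{enumerate}
\item[(i)] If $m<M\kappa$, then $x^0$ is not a solution of (\ref{prog}).
\item[(ii)] If $m>M\kappa$, then $x^0$ is the unique solution of (\ref{prog}). Moreover, every $x$ with $f(x)\le f(x^0)$ satisfies
\begin{equation}\label{stable}
|x-x^0|\le C\Delta^{-2}\,|AD(x-x^0)| .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Again we may assume that $M$ is large and $\Delta\ge M^{-1/2}$. We have $d>0$ because $x^0$ is not a global minimizer of $f$. Add the set $K_0=L$. For every $r$ we have $\varphi(L,r)=\int|Au|\,d\sigma(u)$, so $\varphi(L,r)^2=m/M+\Oh(1/M)$ by (\ref{conc}). The quantity (\ref{kappa}) for the $T+1$ sets therefore equals $1+\kappa-m/M+\Oh(1/M)$.

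If $O_0$ is a further independent Haar matrix, then the matrices $O_0^\top O_t$ are independent and Haar distributed. So Theorem~\ref{thm:kin} remains valid when $K_0$ is left unrotated. Its first part and (\ref{cert}) give (i).

For (ii), choose $r$ such that $\sum_{t=0}^T(1-\varphi(K_t,r)^2)\le1-\Delta/2$, and suppose that the event in Theorem~\ref{thm:kin}(ii) occurs. Given $v=x-x^0\ne0$, take $z_0=0$ and $z_t=-c\Delta^2r\,v_t/|v|$. We obtain $w\in L\cap rB$ with $O_t^\top w-z_t\in\partial f_t(x_t^0)$ for all $t\geq1$. The subgradient inequality gives
\[
f(x)-f(x^0)\ge\sum_{t=1}^T(O_t^\top w-z_t)\cdot v_t\ge r\bigl(c\Delta^2|v|-|ADv|\bigr).
\]
This implies (\ref{stable}) and uniqueness.
\end{proof}

Inequality (\ref{stable}) covers adversarial noise. If $|y-ADx^0|\le\delta$, then any minimizer of $f$ subject to $|ADx-y|\le\delta$ lies within $2C\Delta^{-2}\delta$ of $x^0$.

The theorem confines the transition to $|m-M\kappa|\le C\sqrt{M\log M}$. Up to the logarithm, this width cannot be reduced in general. For $T=1$, $x^0=0$ and $f(x)$ equal to the largest coordinate of $x$, Wendel's theorem \cite{Wendel} shows that (\ref{cert}) has probability $2^{1-M}\sum_{k<m}\binom{M-1}{k}$, whose transition has width of order $\sqrt M$.

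\section{Case studies}

\subsection{The $l_1$-norm with arbitrary densities}

Let $f_t=\|\cdot\|_1$, and let $\rho_t\in[0,1)$ be the fraction of non-zero entries of $x_t^0$. Write $\rho=(\rho_1,\dots,\rho_T)$ and assume $\rho_{\max}=\max_t\rho_t>0$. The set $K_t$ is the face of the cube $[-1,1]^M$ on which $\rho_tM$ coordinates are fixed at $\pm1$.

In this section $z$ is a standard Gaussian variable and $Q(\lambda)=\PP(z>\lambda)$. For $0\le s\le1$ define
\[
V(s)=\Bigl(\max\bigl\{\E[zX]:\ |X|\le1,\ \E X^2\le s\bigr\}\Bigr)^2 .
\]
For $0<s<1$ the maximizer is $z/\lambda$ clipped to $[-1,1]$, where $\lambda>0$ solves $s=\E\min(z^2/\lambda^2,1)$. Gaussian integration by parts and differentiation in $\lambda$ give
\begin{equation}\label{V}
V=\frac{(1-2Q(\lambda))^2}{\lambda^2},\qquad V'=1-2Q(\lambda),\qquad
V''=-\frac{\lambda^3e^{-\lambda^2/2}}{\int_{-\lambda}^\lambda x^2e^{-x^2/2}dx}\in\Bigl[-\frac32,0\Bigr).
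\end{equation}
In particular $V(s)<s$ for $s>0$, $V'(0)=1$ and $V'(1)=0$. Put
\begin{equation}\label{k1}
U(\rho_t,q)=(1-\rho_t)^2\,V\Bigl(\frac{q-\rho_t}{1-\rho_t}\Bigr),\qquad
\kappa_1(\rho)=\min_{\rho_{\max}\le q\le1}\ \sum_{t=1}^T\Bigl(1-\frac{U(\rho_t,q)}q\Bigr).
\end{equation}

\begin{corollary}\label{cor:l1}
For the $l_1$-norm, $\kappa=\kappa_1(\rho)+\Oh((M\rho_{\max})^{-1/2})$. Hence the critical value of $m/M$ is asymptotically $\kappa_1(\rho)$, whatever the positions and values of the non-zero entries.
\end{corollary}

\begin{proof}
Write $r^2=Mq$. The condition $r\ge d$ means $q\ge\rho_{\max}$, and values $q>1$ can be ignored because $K_t\subset\sqrt MB$. Put $n=(1-\rho_t)M$ and $s=(q-\rho_t)/(1-\rho_t)$. For a standard Gaussian vector $g\in\R^n$, let
\[
W=\E\max\{g\cdot X:\ X\in[-1,1]^n,\ |X|^2\le ns\}.
\]
The fixed coordinates contribute zero on average, so $\varphi(K_t,r)=(1+\Oh(1/M))W/(M\sqrt q)$.

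A uniformly chosen coordinate of the maximizer is admissible in the definition of $V$. Hence $W\le n\sqrt{V(s)}$, with equality for $s=0,1$. For $0<s<1$, let $X$ be $g/\lambda$ clipped coordinatewise. Shrinking $X$ into the ball of radius $\sqrt{ns}$ moves it by at most $\bigl||X|^2-ns\bigr|/\sqrt{ns}$. The second moment of this quantity is at most $\E X_1^4/s\le1$. Thus $W\ge n\sqrt{V(s)}-\sqrt n$. It follows that $\varphi(K_t,r)^2=U(\rho_t,q)/q+\Oh((Mq)^{-1/2})$.
\end{proof}

Since $\kappa_1$ is continuous, conditioning on $x^0$ gives the same limit for the signals with independent entries considered in \cite{KVC}.

Now let $m=M$ and $T\ge2$. The sign of $1-\kappa_1(\rho)$ is the sign of the maximum over $[\rho_{\max},1]$ of the strictly concave function
\[
\Phi(q)=\sum_tU(\rho_t,q)-(T-1)q .
\]
We have $\Phi(\rho_{\max})<0$ and $\Phi'(1)<0$, so a maximum equal to zero is attained in the interior. Introduce $\chi_t=\lambda_t^{-2}>0$ and
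\begin{equation}\label{param}
q_t=\rho_t+(1-\rho_t)\E\min(\chi_tz^2,1),\qquad R_t=\rho_t+2(1-\rho_t)Q(\chi_t^{-1/2}).
\end{equation}
By (\ref{V}), $U(\rho_t,q_t)=\chi_t(1-R_t)^2$ and $\partial_qU(\rho_t,q_t)=1-R_t$. The profile $\rho$ is therefore critical if and only if there are $q,\chi_1,\dots,\chi_T$ with
\begin{equation}\label{crit}
q_1=\dots=q_T=q,\qquad\sum_tR_t=1,\qquad\sum_t\chi_t(1-R_t)^2=(T-1)q .
\end{equation}
The case $T=2$ needs no separate treatment.

\subsection{Uniform and non-uniform densities}

Let $\bar\rho=T^{-1}\sum_t\rho_t$. A Gaussian $m\times N$ matrix has a uniformly distributed row space. Corollary~\ref{cor:l1}, applied to one block of dimension $N$, shows that its critical number of rows is $N\kappa_1(\bar\rho)=M\kappa_1(\bar\rho,\dots,\bar\rho)$. So the uniform profile has the Gaussian limit, in agreement with \cite{KVC,Chen}. The next result compares different profiles.

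\begin{corollary}\label{cor:schur}
Suppose that $\kappa_1(\rho)\le1$, and that $\rho'\in[0,1)^T$ majorizes $\rho$ and is not a permutation of it. Then $\kappa_1(\rho')<\kappa_1(\rho)$.
\end{corollary}

\begin{proof}
Extend $V$ by $V(s)=s$ for $s<0$. The extension is continuously differentiable, and it defines $U(\rho_t,q)$ for all $\rho_t<1$. For $q<1$ and $s=(q-\rho_t)/(1-\rho_t)\ne0$,
\[
\partial_{\rho_t}^2U=2V(s)+2(1-s)V'(s)+(1-s)^2V''(s).
\]
This equals $2$ for $s<0$. For $s>0$ it is positive, because $V''\ge-3/2$ and $1-s=\E(1-z^2/\lambda^2)_+\le V'(s)$. For $q=1$ we have $U=(2/\pi)(1-\rho_t)^2$. Thus $U$ is always strictly convex in $\rho_t$.

Let $q$ be optimal for $\rho$ in (\ref{k1}). By majorization and strict convexity,
\[
\sum_t\bigl(1-U(\rho_t',q)/q\bigr)<\kappa_1(\rho)\le1 .
\]
Every summand is non-negative, and a summand with $\rho_t'>q$ would exceed $1$. Hence $q\ge\rho_{\max}'$, so $q$ is admissible for $\rho'$.
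\end{proof}

Thus, for every fixed ratio $m/M\in(0,1]$, each non-uniform profile is recoverable beyond the Gaussian limit. For a given total density, the uniform profile is the hardest and the profile localized in one block is the easiest.

\subsection{Comparison with the replica prediction}

Put $\nu_t=q_t-\chi_t(1-R_t)^2$ and
\[
\Gamma_t=\rho_t(\chi_t+1)+(1-\rho_t)\E\bigl(\sqrt{\chi_t}|z|-1\bigr)_+^2 .
\]
Expanding the square gives $\Gamma_t=q_t+(2R_t-1)\chi_t=\nu_t+R_t^2\chi_t$.

For $T\ge3$, the critical equations of \cite[Section 3.4]{KVC}, in which $\chi_t$ is written $\hat\chi_t$, are $\sum_tR_t=1$ and
\[
\chi_t=\frac{\Gamma_t}{R_t^2}-\sum_s(J^{-1})_{ts}(1-R_s)^2\Gamma_s,\qquad
J_{ts}=R_t^2(1-2R_t)\delta_{ts}+R_t^2R_s^2 .
\]
Multiplying by $J$ turns the latter into
\[
(1-2R_t)\nu_t+R_t^2\sum_s\nu_s=(1-R_t)^2(\nu_t+R_t^2\chi_t),
\]
that is, $q_t=\sum_s\nu_s$ for every $t$. Together with $\sum_tR_t=1$, this is exactly (\ref{crit}). The replica equations for $T\ge3$ are therefore correct.

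For $T=2$, the prediction of \cite{KVC,ITW} is, in the form of equations (17) and (20) of \cite{ITW},
\begin{equation}\label{rep2}
R_1=R_2=\tfrac12,\qquad\chi_1+\chi_2=2(\Gamma_1+\Gamma_2).
\end{equation}

\begin{corollary}\label{cor:two}
If $\rho_1\ne\rho_2$ and (\ref{rep2}) has a solution, then $\kappa_1(\rho_1,\rho_2)>1$. Hence, for $m=M$, recovery fails with probability exponentially close to one for all densities in a neighborhood of $(\rho_1,\rho_2)$, including densities for which success was predicted.
\end{corollary}

\begin{proof}
Since $R_t=1/2$, the number $q_t$ is the unique maximizer of $U(\rho_t,q)-q/2$ on $[\rho_t,1]$. Also $\Gamma_t=q_t$ and $U(\rho_t,q_t)=\chi_t/4$. So (\ref{rep2}) says that
\[
\sum_{t=1}^2\max_q\bigl(U(\rho_t,q)-q/2\bigr)=0 .
\]
The function $\Phi$ is the same sum with a common $q$. Thus $\max\Phi<0$ unless $q_1=q_2$.

The relation $(1-\rho_t)\PP(|z|<\lambda_t)=1/2$ shows that $\lambda_1\ne\lambda_2$. Combined with (\ref{param}), it gives
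\[
1-q_t=\tfrac12\,\E\bigl[1-z^2/\lambda_t^2\ \big|\ |z|<\lambda_t\bigr].
\]
The conditional density of $z/\lambda_t$ is proportional to $e^{-\lambda_t^2x^2/2}$ on $[-1,1]$, so the right side is strictly increasing in $\lambda_t$. Hence $q_1\ne q_2$ and $\kappa_1>1$. The last assertion follows from continuity of $\kappa_1$ and Theorem~\ref{thm:main}.
\end{proof}

Geometrically, (\ref{rep2}) allows the point in (\ref{cert}) to have different norms in the two bases. The numerical effect is small, as Table~\ref{tab} shows for the localized profile. For $T=3$ the equations agree, so we attribute the difference in that column to their numerical solution. No proof above uses these numerical values.

\begin{table}[ht]
\centering
\begin{tabular}{l|cccc}
$T$&2&3&4&5\\\hline
numerical solution of (\ref{crit})&0.2263&0.1195&0.0780&0.0566\\
experiment reported in \cite{KVC}&0.2264&0.1196&0.0779&0.0567\\
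replica value reported in \cite{KVC}&0.2267&0.1190&0.0780&0.0566
\end{tabular}
\caption{Critical total density $\bar\rho$ for $m=M$ and $\rho=(T\bar\rho,0,\dots,0)$.}\label{tab}
\end{table}

\subsection{Unequal weights and low-rank blocks}

Multiplying $f_t$ by a weight $\beta_t>0$ replaces $\varphi(K_t,r)$ by $\varphi(K_t,r/\beta_t)$. One function per block therefore determines the limit for all weights and all combinations of penalties.

As a non-separable example, let $M=n^2$, let $x_t^0$ be an $n\times n$ matrix of rank $\rho_tn$, and let $f_t$ be $\sqrt n$ times the nuclear norm. Then $K_t/\sqrt n$ is a matrix of squared norm $\rho_tn$ plus the operator-norm unit ball in a complementary square block of side $(1-\rho_t)n$. Von Neumann's trace inequality reduces (\ref{phi}) to the maximization in the proof of Corollary~\ref{cor:l1}, with the singular values of a Gaussian matrix in place of the entries of $g$. The quarter-circle law then gives, for $\rho_t<q\le1$,
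\[
\varphi(K_t,\sqrt{Mq})^2\longrightarrow\frac{(1-\rho_t)^3}{q}\,V_{\rm sc}\Bigl(\frac{q-\rho_t}{1-\rho_t}\Bigr),
\]
where $V_{\rm sc}$ is defined like $V$ with $z$ semicircular of variance one. For $q>1$ the argument of $V_{\rm sc}$ is replaced by $1$. Together with (\ref{k1}), this gives the limit for separating sparse and low-rank components with any prescribed weights.

\section{Summary}

We determined when convex minimization recovers a signal from a concatenation of Haar orthogonal matrices. For every finite convex penalty that is a sum over the blocks, the critical number of measurements is $M\kappa$, with $\kappa$ given by (\ref{kappa}). For the $l_1$-norm this proves the replica equations of \cite{KVC} for $T\ge3$, replaces those for $T=2$ by (\ref{crit}), and shows that every non-uniform profile gains over Gaussian matrices.

Two limitations remain. Our bound on the width of the transition exceeds the one known for cones \cite{ALMT,MT2} by a factor $\sqrt{\log M}$. We have also not tracked the dependence of the constants on $T$, which would be needed to let the number of blocks grow with $M$.

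\appendix
\section{Proof of Proposition \ref{prop:comp}}

We follow the Kac--Rice method \cite{AW}. A strongly convex problem has exactly one critical point, so the probability that this point is atypical can be written as an integral. We bound the integrand by a product of Jacobians, one for each block.

\paragraph{Step 1: an integral identity.}
Let $P_t$ be the nearest-point projection onto $K_t$, and put $F_t(y)=(1+\mu)y-P_ty$. This Lipschitz map is the gradient of $\frac12\dist(y,K_t)^2+\frac\mu2|y|^2$. Its derivative $H_t(y)$ exists almost everywhere and is symmetric with spectrum in $[\mu,2]$. For $y=(y_1,\dots,y_T)\in\R^N$ define
\[
\Psi(y)=\Bigl(O_1y_1-O_Ty_T,\ \dots,\ O_{T-1}y_{T-1}-O_Ty_T,\ \sum_tO_tF_t(y_t)\Bigr).
\]
When the first $T-1$ components are fixed, the last is the gradient of a strongly convex function of $w=O_Ty_T$. Hence $\Psi$ is a Lipschitz bijection of $\R^N$, and its absolute Jacobian is $\det X$, where $X=\sum_tO_tH_t(y_t)O_t^\top$.

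Let $Y=(\mu B)^T$, and let $\mathcal B$ be the event that the conclusion of the proposition fails. Its complement is closed by compactness, so $\mathcal B$ is measurable. The change of variables formula and Fubini's theorem give
\begin{equation}\label{KR}
\PP(\mathcal B)\vol(Y)=\int\E\bigl[\mathbf 1_{\mathcal B}\,\mathbf 1\{\Psi(y)\in Y\}\det X\bigr]\,dy .
\end{equation}
If $\Psi(y)\in Y$, then $|\sum_tO_ty_t|\le T+\mu$. It follows that $|w|\le1+\mu$ and $|y_t|\le2$. So the integral may be restricted to $(2B)^T$. Moreover, $w$, $x_t=P_ty_t$ and $n_t=y_t-x_t$ then satisfy (\ref{P1}) and (\ref{P2}).

\paragraph{Step 2: choice of the orthonormal pairs.}
This step depends on $y_t\in2B$ only, and we drop the index $t$. Put $\omega=\mu^2$, and let $\iota_1,\dots,\iota_8$ be the first eight coordinate vectors. The squared norms of their projections onto a plane containing $y$ and $F(y)$ sum to at most $2$. So for some $j\in\{1,2,3,4\}$, those of $\iota_{2j-1}$ and $\iota_{2j}$ sum to at most $1/2$. Put
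\[
\tilde y=y+\omega\iota_{2j-1},\qquad\tilde n=F(y)+\omega\iota_{2j}.
\]
Both vectors lie in $5B$. Projecting onto the orthogonal complement of the plane gives
\begin{equation}\label{nondeg}
|\alpha\tilde y+\beta\tilde n|\ge\tfrac\omega2(|\alpha|+|\beta|)\qquad(\alpha,\beta\in\R).
\end{equation}
We use the smallest $j$ for which (\ref{nondeg}) holds.

For $\tau>0$ let $h=\tilde y+\tau\tilde n$ and $R(\tau)=\tau\tilde n\cdot h/|h|^2$, so that $1-R(\tau)=\tilde y\cdot h/|h|^2$. Then
\begin{equation}\label{hrange}
\tfrac\omega2(1+\tau)\le|h|\le5(1+\tau).
\end{equation}
Consequently $|R|\le10\tau/\omega$, $|1-R|\le10/(\omega\tau)$ and $|dR/d\log\tau|\le C\omega^{-2}$.

Let $\mathcal T$ be the geometric progression with ratio $e^{\mu^6}$ that starts at $\mu^4$ and ends at its first term above $\mu^{-4}$. It has at most $\mu^{-7}$ terms. Along it, $R$ moves from $\Oh(\mu^2)$ to $1+\Oh(\mu^2)$ in steps of size $\Oh(\mu^2)$. Since $\mu\le1/M$ and $M$ is large, for each $k\in\{0,\dots,M\}$ there is a smallest $\tau\in\mathcal T$ with
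\[
\frac{k+1}{M+3}\le R(\tau)\le\frac{k+2}{M+3}.
\]
With $p=k/M$ and $\zeta=M/(M+3)$, this choice satisfies
\begin{equation}\label{Rp}
0<R<1,\qquad R\ge\zeta p,\qquad1-R\ge\zeta(1-p).
\end{equation}
Let $g=h/|h|$. Let $e$ be the unit vector in the span of $\tilde y,\tilde n$ that is orthogonal to $g$ and has $b=\tilde y\cdot e>0$. Then
\begin{equation}\label{frame}
\tilde y=ag+be,\quad\tilde n=a'g-b'e,\qquad a=(1-R)|h|,\quad a'=R|h|/\tau,\quad b'=b/\tau .
\end{equation}
All four coefficients lie in $[0,5]$, and (\ref{P3}) holds for every $k$.

Now restore the index $t$. Each multi-index $k=(k_1,\dots,k_T)$ selects one pair in each block. Let $\mathcal N_k$ be the event that these pairs violate (\ref{P4}). If $\mathcal B$ occurs and $\Psi(y)\in Y$, then every $\mathcal N_k$ occurs, because (\ref{P1})--(\ref{P3}) hold.

Let $\tilde\Psi$ be $\Psi(y)$ with $y_t$ and $F_t(y_t)$ replaced by $\tilde y_t$ and $\tilde n_t$. Then $\Psi(y)\in Y$ implies the event $\mathcal C=\{\tilde\Psi\in(1+T\mu)Y\}$. We may thus replace the indicators in (\ref{KR}) by the indicator of $\mathcal C\cap\bigcap_k\mathcal N_k$. For fixed $y$, this event belongs to the $\sigma$-field $\mathcal F$ generated by the vectors $O_t\tilde y_t$ and $O_t\tilde n_t$.

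\paragraph{Step 3: the determinant.}
Let $S_k(H)$ be the $k$th elementary symmetric function of the eigenvalues of $H$. Then
\begin{equation}\label{ffc}
\E\det X=\sum_{k_1+\dots+k_T=M}M!\prod_t\frac{(M-k_t)!}{M!}\,S_{k_t}(H_t).
\end{equation}
This is the finite free convolution formula of Marcus, Spielman and Srivastava \cite{MSS}. To verify it, expand the determinant of the sum into products of minors. By invariance under signed permutations, non-principal minors of $O_tH_tO_t^\top$ have mean zero, and principal minors of order $k$ have mean $S_k(H_t)/\binom Mk$. There are $M!/\prod_tk_t!$ ordered partitions with the given sizes, which gives (\ref{ffc}).

Conditioning on $\mathcal F$ prescribes the image of one orthonormal pair under each $O_t$. A matrix with this conditional law is obtained from an unconditioned Haar matrix by multiplying on the left by at most two reflections, which carry the actual image of the pair to the prescribed one. This changes $X$ by a matrix of rank at most $4T$. The spectrum stays in $[T\mu,2T]$, so the determinant grows by a factor of at most $(2/\mu)^{4T}$. Stirling's formula and $\sum_t(M-k_t)=(T-1)M$ now give
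\begin{equation}\label{conddet}
\E[\det X\mid\mathcal F]\le\mu^{-C}\sum_{k_1+\dots+k_T=M}\ \prod_t(1-p_t)^{M-k_t}S_{k_t}(H_t),
\end{equation}
where $p_t=k_t/M$ and $0^0=1$. In the term with index $k$, we keep only the event $\mathcal C\cap\mathcal N_k$.

\paragraph{Step 4: the probability of the constraints.}
Fix $y$ and $k$, and put $G_t=O_tg_t$ and $E_t=O_te_t$. The $E_t$ are independent and uniform on $\Sp$, and they determine whether $\mathcal N_k$ occurs. Hence
\begin{equation}\label{Nk}
\PP(\mathcal N_k)\le\sum_t\mathbf 1\{g_t\in\cA_t\}+\sigma^{\otimes T}(\cE).
\end{equation}
Given the $E_t$, the $G_t$ are independent and uniform on $\Sp\cap E_t^\perp$. By (\ref{frame}), $\tilde\Psi$ equals $(\Lambda\otimes I)G$ plus a function of the $E_t$. Here $\Lambda$ is a $T\times T$ matrix. For $t<T$, its row $t$ has $a_t$ in column $t$, $-a_T$ in column $T$ and zeros elsewhere. Its last row is $(a_1',\dots,a_T')$.

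Using auxiliary randomness, couple $G_t$ to a vector $G_t'$ with $|G_t'-G_t|\le2\omega$ that is uniform on
\[
\{su+s'E_t:\ u\in\Sp\cap E_t^\perp,\ 1\le s\le1+\omega,\ 0\le s'\le\omega\}.
\]
This set has volume at least $(M-1)\omega^2v_{M-1}\ge\omega^2v_M$. On $\mathcal C$, the vector $(\Lambda\otimes I)G'$ lies in a translate of $(1+C\mu)Y$ determined by the $E_t$. The volume of that translate is at most $C\vol(Y)$, because $\mu\le1/M$. Therefore
\begin{equation}\label{constr}
\PP(\mathcal C\cap\mathcal N_k)\le\mu^{-C}\,\frac{\vol(Y)}{v_M^T\,|\det\Lambda|^M}\,\PP(\mathcal N_k).
\end{equation}

We bound $\det\Lambda$ using (\ref{Rp}), (\ref{frame}) and the arithmetic--geometric mean inequality with the weights $p_t$, which sum to one:
\begin{align*}
\det\Lambda=\Bigl(\prod_ta_t\Bigr)\sum_t\frac{a_t'}{a_t}
&\ge\zeta\Bigl(\prod_t(1-R_t)|h_t|\Bigr)\sum_t\frac{p_t}{(1-R_t)\tau_t}\\
&\ge\zeta\prod_t|h_t|(1-R_t)^{1-p_t}\tau_t^{-p_t}
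\ \ge\ \zeta^T\prod_t|h_t|(1-p_t)^{1-p_t}\tau_t^{-p_t}.
\end{align*}
We have $\zeta^{TM}\ge e^{-3T}$. After raising to the power $M$, the factors $(1-p_t)^{M-k_t}$ cancel those in (\ref{conddet}).

\paragraph{Step 5: integration.}
Combine (\ref{KR}) and (\ref{conddet})--(\ref{constr}) with the last bound and with $\tau^kS_k(H)\le\det(I+\tau H)$. This gives
\[
\PP(\mathcal B)\le\mu^{-C}\sum_k\int_{(2B)^T}\Bigl(\sum_t\mathbf 1\Bigl\{\frac{h_t}{|h_t|}\in\cA_t\Bigr\}+\sigma^{\otimes T}(\cE)\Bigr)\prod_t\frac{\det(I+\tau_tH_t)}{v_M|h_t|^M}\,dy .
\]
There are at most $(M+1)^T$ multi-indices $k$. Split each integral into at most $(4\mu^{-7})^T$ pieces on which all $j_t$ and $\tau_t$ are constant. On such a piece, $h_t$ equals $y_t+\tau_tF_t(y_t)$ plus a constant vector. The map $y_t\mapsto h_t$ is therefore injective and Lipschitz, with Jacobian $\det(I+\tau_tH_t)$. Its values lie in the annulus (\ref{hrange}). For every Borel set $\cA\subset\Sp$, integration over that annulus in polar coordinates gives
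\[
\int\mathbf 1\{h/|h|\in\cA\}\,\frac{dh}{v_M|h|^M}=M\log(10/\omega)\,\sigma(\cA).
\]
Each piece thus contributes at most $(M\log(10/\omega))^T\bigl(\sum_t\sigma(\cA_t)+\sigma^{\otimes T}(\cE)\bigr)$. Since $M\le1/\mu$, summing over the pieces proves (\ref{compbound}). \qed

\begin{thebibliography}{99}
\bibitem{Donoho} D. L. Donoho, High-dimensional centrally symmetric polytopes with neighborliness proportional to dimension, \emph{Discrete Comput. Geom.} 35 (2006) 617--652.
\bibitem{DT} D. L. Donoho and J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, \emph{J. Amer. Math. Soc.} 22 (2009) 1--53.
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, \emph{Inf. Inference} 3 (2014) 224--294.
\bibitem{KVC} Y. Kabashima, M. Vehkaper\"a and S. Chatterjee, Typical $l_1$-recovery limit of sparse vectors represented by concatenations of random orthogonal matrices, \emph{J. Stat. Mech.} (2012) P12003, arXiv:1208.4696.
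\bibitem{ITW} M. Vehkaper\"a, Y. Kabashima, S. Chatterjee, E. Aurell, M. Skoglund and L. Rasmussen, Analysis of sparse representations using bi-orthogonal dictionaries, \emph{Proc. IEEE Information Theory Workshop} (2012) 647--651, arXiv:1204.4065.
\bibitem{Chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, A projection criterion for Gaussian phase transitions in basis pursuit, arXiv:2612.44452.
\bibitem{MT1} M. B. McCoy and J. A. Tropp, Sharp recovery bounds for convex demixing, with applications, \emph{Found. Comput. Math.} 14 (2014) 503--567.
\bibitem{MT2} M. B. McCoy and J. A. Tropp, The achievable performance of convex demixing, arXiv:1309.7478.
\bibitem{FM} R. Foygel and L. Mackey, Corrupted sensing: novel guarantees for separating structured signals, \emph{IEEE Trans. Inform. Theory} 60 (2014) 1223--1247.
\bibitem{SCL} Z. Sun, W. Cui and Y. Liu, Phase transitions in recovery of structured signals from corrupted measurements, arXiv:2101.00599.
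\bibitem{LT} M. Lotz and J. A. Tropp, Sharp phase transitions in Euclidean integral geometry, arXiv:2208.13919.
\bibitem{Ledoux} M. Ledoux, \emph{The Concentration of Measure Phenomenon}, American Mathematical Society, 2001.
\bibitem{Gordon} Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\R^n$, \emph{Lecture Notes in Math.} 1317, Springer, 1988, 84--106.
\bibitem{MaPing} J. Ma and L. Ping, Orthogonal AMP, \emph{IEEE Access} 5 (2017) 2020--2033.
\bibitem{Wendel} J. G. Wendel, A problem in geometric probability, \emph{Math. Scand.} 11 (1962) 109--111.
\bibitem{AW} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields}, Wiley, 2009.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Finite free convolutions of polynomials, \emph{Probab. Theory Related Fields} 182 (2022) 807--848.
\end{thebibliography}

\end{document}
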